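# Generic identifiability of jumps from wavelet roughness measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The roughness of a discontinuous function can be measured by the sum of its squared wavelet coefficients at each resolution level. Luo and Qi (2021) used these measures in functional regression and motivated them by their ability to tell three step functions apart. We ask which step functions they can tell apart, given that they keep only one number per level. We use Daubechies' extremal phase wavelets with at least two vanishing moments. Almost every step function with $N$ jumps is determined up to sign by its measures, among the step functions with at most $N$ jumps. Finitely many levels suffice, but their number depends on the function, and for large $N$ no fixed number is enough. We also consider piecewise Hölder functions of order greater than $1/2$. Suppose that the jump locations of such a function are jointly normal in base two. Then any other such function with the same measures at all fine levels, whatever its number of jumps, has its irrational jumps at dyadic rational translates of these locations, with the same total squared size for each location.

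**Key Words:** doubling map, identifiability, phase retrieval, roughness measure, step function, wavelet basis.

## 1 Introduction

Densely observed curves, such as spectra and EEG recordings, often show abrupt local changes. The coefficient function in the model

$$Y=\mu+\int_0^1X(s)\beta(s)\,ds+\varepsilon \tag{1.1}$$

may then be discontinuous, so that its derivatives say little about its roughness. For this situation, Luo and Qi (2021) built penalties from the quantities

$$I(\beta,\alpha,j)=2^{2\alpha j}\sum_k b_{jk}^2, \tag{1.2}$$

where the $b_{jk}$ are the wavelet coefficients of $\beta$ at level $j$. They presented (1.2) as a tractable substitute for the moduli of continuity, and showed that both separate three given step functions. In this paper, we ask how far this power of separation goes. Do the numbers (1.2) determine a step function?

One would expect not. The moduli of continuity cannot distinguish $\beta(s)$ from $\beta(1-s)$, and at small scales they record only the sum of the squared jumps. The sum over $k$ in (1.2) also appears to discard all information on position. We show that the answer is nevertheless positive for almost every step function, up to sign, when the competitors have no more jumps than it has. Wavelet bases are known to lack translation invariance (Coifman and Donoho, 1995). Because of this, (1.2) fluctuates from level to level, and the fluctuations encode the binary digits of the jump locations.

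Existing methods for locating jumps use individual wavelet coefficients or other linear measurements, as in Mallat and Hwang (1992), Wang (1995) and Vetterli et al. (2002). Recovery from magnitudes has been studied for the modulus of a wavelet transform at all positions (Mallat and Waldspurger, 2015), and for norms of generic projections in finite dimensions (Edidin, 2017). The closest result for step functions that we know is due to Beinert and Plonka (2017). They recover almost every spline with $N$ knots from $O(N^2)$ Fourier intensities, up to translation, reflection and phase. Our problem is also related to the recovery of a dynamical system from a scalar time series (Takens, 2002; Barański et al., 2020). To our knowledge, identifiability from (1.2) has not been studied.

Our results differ from this work in three ways. First, the theorems on projections and on time series need generic measurements, whereas ours are fixed by the wavelet. Second, our theorem on fine levels allows a competitor with any number of jumps at any locations, and an unknown continuous component in both functions. Third, the parameter count that governs the generic theorems fails here. When $N$ is large, no fixed number of levels identifies almost every step function with $N$ jumps.

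The paper proceeds as follows. Section 2 expresses the measures through one periodic function. Section 3 describes what the fine levels determine, and Section 4 treats the exact identification of step functions. Section 5 is a discussion. All proofs are given in the supplementary material that follows it.

## 2 Roughness measures of functions with jumps

Throughout, $\varphi$ and $\psi$ are Daubechies' extremal phase scaling and wavelet functions with $M\ge2$ vanishing moments. Their support is $[0,D]$, where $D=2M-1$. Luo and Qi (2021) take $M=8$. As they do, we extend a function $\beta$ on $[0,1]$ by zero and set $b_{jk}=2^{j/2}\int\beta(s)\psi(2^js-k)\,ds$ for $j\ge0$. The index $\alpha$ only multiplies (1.2) by a known factor, so we work with

$$E_j(\beta)=I(\beta,1/2,j).$$

We call $\beta$ *piecewise Hölder* if there are points $0=x_0<x_1<\dots<x_{N+1}=1$ such that $\beta$ is Hölder continuous of order greater than $1/2$ on each $(x_i,x_{i+1})$. Let $h_i=\beta(x_i+)-\beta(x_i-)$. By the *jumps* of $\beta$ we mean the interior points with $h_i\neq0$. The values $h_0$ and $h_{N+1}$ come from the extension by zero. A number is *dyadic* if it has the form $k2^{-j}$ with integers $k,j$. Define

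$$\Psi(t)=\int_{-\infty}^t\psi(s)\,ds,\qquad F(t)=\sum_{k\in\mathbb Z}\Psi(t-k)^2 .$$

The function $F$ is continuously differentiable and has period one.

**Proposition 2.1.** *Let $\beta$ be piecewise Hölder.*

*(a). For some $\eta>0$,*

$$E_j(\beta)=\sum_{i=0}^{N+1}h_i^2F(2^jx_i)+O(2^{-\eta j}). \tag{2.1}$$

*For a step function, the remainder is zero once $2^j\min_i(x_{i+1}-x_i)\ge D$.*

*(b). We have $F(0)>0$.*

For comparison, the $L_2$ modulus of continuity of a step function on $[0,1]$ satisfies $\omega(\beta,r)^2/r=\sum_{i=1}^Nh_i^2$ for all small $r$. In (2.1), each squared jump has a weight that depends on its binary digits after position $j$. The next proposition restricts the ways in which several jumps can imitate one.

**Proposition 2.2.** *Suppose that*

$$\sum_{l=1}^La_lF(w_lt+d_l)=aF(t)+a_0\quad\text{for all }t, \tag{2.2}$$

*where $L\ge1$, $a_l>0$, $a\ge0$, and the numbers $w_l\ne0$ and $d_l$ are rational. Then $a>0$, each $w_l$ is an integer power of two, and each $d_l$ is dyadic. In particular, $F$ is neither constant nor even.*

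The assumption $M\ge2$ is needed. For the Haar wavelet, $F(t)=\operatorname{dist}(t,\mathbb Z)^2$. This function is even, and it satisfies $3\sum_{i=0}^2F((t+i)/3)=F(t)+2/3$.

## 3 Information in the fine levels

### 3.1 Arbitrary jump locations

We begin with two statements that need no assumption on the locations.

**Theorem 3.1.** *(a). Let $\beta$ be piecewise Hölder. There is a periodic sequence $(\pi_j)$ with $E_j(\beta)-\pi_j\to0$ if and only if all jumps of $\beta$ are at rational points.*

*(b). Let $\beta$ be a step function with jumps at $x_1,\dots,x_N$, and let $J_0\ge0$. There are $J_1$ and $\epsilon>0$ with the following property. Suppose that a step function $\gamma$ has exactly $N$ jumps, of any sizes, at points $y_i$ with $|y_i-x_i|<\epsilon$. If $E_j(\gamma)=E_j(\beta)$ for $J_0\le j\le J_1$, then $y_i=x_i$ for all $i$.*

By part (a), a single irrational jump prevents $E_j(\beta)$ from converging, whatever the other jumps are. By part (b), small movements of the jumps cannot be compensated by changing their sizes.

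### 3.2 Normal jump locations

Let $\mathbb T=\mathbb R/\mathbb Z$. We call $x=(x_1,\dots,x_N)$ *normal* if the sequence $2^jx$ is equidistributed in $\mathbb T^N$. Almost every $x$ is normal, by the ergodic theorem.

**Theorem 3.2.** *Let $\beta$ be piecewise Hölder. Let $x_1,\dots,x_N$, $N\ge1$, be its nondyadic jumps, with sizes $h_1,\dots,h_N$, and suppose that $x$ is normal. Let $\gamma$ be any piecewise Hölder function such that*

$$E_j(\gamma)-E_j(\beta)=O(2^{-\eta j})\quad\text{for some }\eta>0 .$$

*Then every irrational jump of $\gamma$ is at a dyadic translate of some $x_i$. For each $i$, the squared sizes of the jumps of $\gamma$ at dyadic translates of $x_i$ add up to $h_i^2$.*

The ambiguities left for the irrational jumps are real. By (2.1), we may move a jump by a dyadic amount, change its sign, or split its squared size among several dyadic translates. None of these operations changes $E_j$ by more than an exponentially small term.

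## 4 Identification of step functions

Let $\mathcal S_N$ be the set of step functions on $[0,1]$ with exactly $N\ge1$ jumps. The $N$ ordered locations and the $N+1$ values form a vector $\theta(\beta)$, which identifies $\mathcal S_N$ with an open subset of $\mathbb R^{2N+1}$. "Almost every" refers to Lebesgue measure on this set.

### 4.1 Uniqueness and stability

The coarse levels remove the ambiguities in Theorem 3.2.

**Theorem 4.1.** *For every $N\ge1$, almost every $\beta\in\mathcal S_N$ has the following properties.*

*(a). If a step function $\gamma$ has at most $N$ jumps and $E_j(\gamma)=E_j(\beta)$ for all $j\ge0$, then $\gamma=\pm\beta$.*

*(b). There are $J$, $\epsilon>0$ and $C$, depending on $\beta$, such that the following holds. If a step function $\gamma$ has at most $N$ jumps and $\max_{j\le J}|E_j(\gamma)-E_j(\beta)|\le\epsilon$, then $\gamma\in\mathcal S_N$ and*

$$\min_\pm|\theta(\pm\gamma)-\theta(\beta)|\le C\max_{j\le J}|E_j(\gamma)-E_j(\beta)| .$$

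Thus two step functions from these sets of full measure, even with different values of $N$, have the same measures only if they agree up to sign. Some exceptional set is necessary. For example, take $M=8$ and step functions on the grid $i/16$. Then $E_j$ is constant for $j\ge8$, which leaves nine numbers for sixteen values.

Part (b) applies to estimation in (1.1). Let $\beta$ be as in the theorem, and suppose that $\|\hat\beta-\beta\|_{L_2}=O_p(r_n)$ with $r_n\to0$. Then $E_j(\hat\beta)-E_j(\beta)=O_p(r_n)$ for $j\le J$. Take any step function with at most $N$ jumps that minimizes $\max_{j\le J}|E_j(\cdot)-E_j(\hat\beta)|$ to within $r_n$. It recovers the locations and, up to a common sign, the values of $\beta$ with error $O_p(r_n)$.

### 4.2 The number of levels

A parameter count suggests that $2N+2$ levels should be enough for almost every $\beta$. For large $N$ this is false, and so is every other bound that does not depend on $\beta$. Put

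$$R_N=\lceil\log_2(N+2)\rceil+\lceil\log_2(2D)\rceil+M(2M+1).$$

**Theorem 4.2.** *Suppose that $2N+1>R_N$. For every $J$, there is a nonempty open subset of $\mathcal S_N$ in which every function lies on a $C^1$ manifold of dimension at least $2N+1-R_N$ along which $E_0,\dots,E_J$ are constant.*

The condition holds for all large $N$. For $M=8$, it holds when $N\ge74$.

## 5 Discussion

The measures (1.2) were designed to imitate the moduli of continuity, but for functions with jumps they contain much more information. Their fine levels determine normal jump locations up to dyadic translation. All levels together single out almost every step function, up to sign, as the one with the fewest jumps. It follows that a penalty or a feature vector built from (1.2) depends on where the jumps are, even at arbitrarily fine levels.

Our results concern identifiability. We give no efficient reconstruction algorithm and no upper bound for $J$ in Theorem 4.1(b). Theorem 3.2 restricts the competitors with more than $N$ jumps, but we do not determine which of them also match the coarse levels.

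## Supplementary material

Several devices below come from other settings. The matrices $T_0,T_1$ are those of Daubechies and Lagarias (1992). Feng and Käenmäki (2018) apply inverses of self-affine maps to polynomial relations. Lemma S.2 is a nonnegative certificate in the sense of de Castro and Gamboa (2012). The operator $P$ in Section S.4 is analogous to the rank one monodromy in Beukers and Heckman (1989). Passing from a smooth piece of an invariant set to a subtorus is an idea found in Franks (1977).

The letter $C$ denotes constants that may change from line to line. Dyadic intervals and cubes are closed.

### S.1 Proof of Proposition 2.1

Write the extension of $\beta$ as $\sum_ih_i1_{[x_i,\infty)}+\beta_1$. Here $\beta_1$ is Hölder continuous on $\mathbb R$ of some order $1/2+\eta\le1$, and is constant on each side of $[0,1]$.

The first term has coefficients $-2^{-j/2}\sum_ih_i\Psi(2^jx_i-k)$. Since $\Psi$ vanishes outside $(0,D)$, at most one summand is nonzero once the points $2^jx_i$ are $D$ apart. The function $\beta_1$ has $O(2^j)$ nonzero coefficients at level $j$, each of size $O(2^{-j(1+\eta)})$. It therefore changes $E_j^{1/2}$ by $O(2^{-\eta j})$. For a step function, $\beta_1=0$. This proves (a).

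If $F(0)=0$, then $\Psi$ vanishes on $\mathbb Z$, so all $b_{jk}$ vanish for $\beta=1_{[0,1]}$. This function would then be a finite combination of translates of the continuous function $\varphi$, which is impossible. ∎

### S.2 An algebra attached to the wavelet

We use three known facts. For (W1) and (W2), see Daubechies (1992). Fact (W3) is due to Lemarié and Malgouyres (1991).

**(W1).** The functions $\varphi$ and $\psi$ are continuous, and

$$\varphi(t)=\sum_{k=0}^Dc_k\varphi(2t-k),\qquad\psi(t)=\sum_{k=0}^Dg_k\varphi(2t-k),\qquad g_k=(-1)^kc_{D-k},$$

with $c_0c_D\ne0$. The polynomial $\sum c_kz^k$ has a zero of order $M$ at $-1$. Its other $M-1$ zeros all lie strictly on one side of the unit circle.

**(W2).** If $q$ is a polynomial of degree less than $M$, then $\sum_kq(k)\varphi(t-k)$ is a polynomial of the same degree.

**(W3).** The $D$ functions $\varphi(t-k)$, $1-D\le k\le0$, are linearly independent on every subinterval of $[0,1]$.

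By (W1), $\delta=c_0/c_D$ satisfies $|\delta|\ne1$. Moreover, the only zero of $g(z)=\sum g_kz^k$ on the unit circle is $z=1$, and it has order $M$.

For $f\in C[0,1]$, let $T_0f(t)=f(t/2)$ and $T_1f(t)=f((t+1)/2)$. Call a finite-dimensional space $\mathcal F\subset C[0,1]$ *stable* if $T_0\mathcal F=T_1\mathcal F=\mathcal F$. Let $\mathcal A$ be the union of all stable spaces.

Let $\mathcal V$ be the span on $[0,1]$ of the functions in (W3), and let

$$\mathcal U=\{f\in C^1[0,1]:f'\in\mathcal V\}.$$

This space has dimension $2M$ and contains the space $\Pi$ of polynomials of degree at most $M$. Let $\mathcal U^2$ be the span of the products of two elements of $\mathcal U$. Call $f$ *definite* if $f=\sum_kf_k^2$, where the $f_k\in\mathcal U$ together with $1$ span $\mathcal U$.

To *rescale* a function on an interval means to compose it with the increasing affine map from $[0,1]$ onto that interval. Put $\Psi_k(t)=\Psi((t+k)/2)$ for $0\le k<2D$. The rescalings of $F$ on $[0,1/2]$ and $[1/2,1]$ are

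$$F_0=\sum_{k\text{ even}}\Psi_k^2,\qquad F_1=\sum_{k\text{ odd}}\Psi_k^2 .$$

**Lemma S.1.** *(a). $\mathcal A$ is an algebra, and $T_0,T_1$ are automorphisms of it. A nonzero element of $\mathcal A$ is nonzero almost everywhere.*

*(b). $\mathcal U$ is stable, and $\det T_0/\det T_1=\delta$ on $\mathcal U$.*

*(c). The constant $1$ and the $\Psi_k$ with $k$ of a given parity form a basis of $\mathcal U$. The rescaling of $F$ on any dyadic interval of length at most $1/2$ is definite.*

*Proof.* (a). The maps $T_0,T_1$ are linear and multiplicative. Hence the sum of two stable spaces is stable, and so is the span of their products. On a stable space, $T_0$ and $T_1$ are onto, hence bijective. This proves the first statement.

Let $\mathcal F$ be stable. By compactness of its unit sphere, there is $k$ such that every nonzero $f\in\mathcal F$ is free of zeros on some dyadic interval of length $2^{-k}$. The rescalings of $f$ on the other such intervals are again nonzero elements of $\mathcal F$. By iteration, the zero set of $f$ has measure at most $(1-2^{-k})^n$ for every $n$.

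(b). By (W1), $T_0$ and $T_1$ preserve $\mathcal V$ and $\mathcal U$. By (W3), they are injective there. In the basis (W3), their matrices on $\mathcal V$ are $(c_{n-2k})$, with columns $1-D\le k\le0$. The rows are $1-D\le n\le0$ for $T_0$, and $2-D\le n\le1$ for $T_1$.

The last column of the first matrix has the single nonzero entry $c_0$. The first column of the second has the single nonzero entry $c_D$. Both entries lie on the diagonal, and the complementary minors coincide. Passing from $\mathcal V$ to $\mathcal U$ multiplies both determinants by $2^{-D}$.

(c). We have

$$2\Psi_k'(t)=\sum_{n=1-D}^0g_{n+k}\varphi(t-n). \tag{S.1}$$

For even $k$, these coefficients form the matrix of $T_1$ on $\mathcal V$, up to signs of rows and the order of rows and columns. For odd $k$, they form that of $T_0$ in the same sense. Both matrices are invertible. So $F_0$ and $F_1$ are definite, and definiteness is preserved by $T_0^{\pm1}$ and $T_1^{\pm1}$. ∎

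### S.3 A localization lemma and the proof of Theorem 3.1

A *chain* in $\mathbb R^K$ is a nested sequence of dyadic cubes $Q_m=\prod_{k=1}^KI_{m,k}$ of side $2^{-m}$, $m\ge0$. Let $\mathcal L_m$ be the span of the tuples

$$\bigl(F(2^j\cdot)|_{I_{m,1}},\dots,F(2^j\cdot)|_{I_{m,K}},1\bigr),\qquad0\le j<m .$$

After rescaling, the first $K$ entries lie in $\mathcal U^2$. Hence $\dim\mathcal L_m$ is bounded, and restriction maps $\mathcal L_n$ injectively into $\mathcal L_m$ for $n\le m$. We say that the chain *settles at* $n$ if $\dim\mathcal L_m=\dim\mathcal L_n$ for all $m\ge n$. Every chain settles at all large $n$.

**Lemma S.2.** *Suppose that a chain settles at $n$. There is $C>1$, depending only on $Q_n$ and the wavelet, with the following property. For each $m>n$, there is a function $Z_m(t)=\sum_{j<n}\lambda_jF(2^jt)$ with $\sum\lambda_j=1$ and $\sum|\lambda_j|\le C^m$ such that, for every $k$,*

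$$Z_m\le\max F\quad\text{on }I_{m,k},$$

$$Z_m\ge0\quad\text{and}\quad4^m\operatorname{dist}(t,I_{m,k})^2\le C\{1+Z_m(t)\}\quad\text{on }I_{n,k}. \tag{S.2}$$

*Proof.* Restriction maps $\mathcal L_n$ onto $\mathcal L_m$. So we can choose $\lambda_j$ with sum one such that $Z_m(t)=F(2^{m-1}t)$ on every $I_{m,k}$.

Let $W$ be the product of $m-n$ maps $T_0,T_1$ that passes from the rescaling on $I_{n,k}$ to the rescaling on $I_{m,k}$. The rescaling of $Z_m$ on $I_{n,k}$ is then $W^{-1}F_e$ for $e=0$ or $1$. Its norm in $\mathcal U^2$ is at most $C^m$. Choose the $\lambda_j$ by a fixed right inverse of the map from coefficients to $\mathcal L_n$. This gives the bound on $\sum|\lambda_j|$.

Since $W^{-1}$ is multiplicative, $W^{-1}F_e=\sum_r(W^{-1}\Psi_r)^2\ge0$, where $r$ runs over the indices of parity $e$. By Lemma S.1(c), the identity function $\iota(t)=t$ is a fixed combination of $1$ and these $\Psi_r$. Applying $W^{-1}$ and the Cauchy–Schwarz inequality, we get

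$$(W^{-1}\iota)^2\le C(1+W^{-1}F_e).$$

In the original variable, $W^{-1}\iota$ is the affine function that maps $I_{m,k}$ onto $[0,1]$. This proves (S.2). ∎

**Lemma S.3.** *Let $a_1,\dots,a_K>0$, and let $(s_j)$ be any sequence. Only finitely many $z\in\mathbb T^K$ satisfy $\sum_ka_kF(2^jz_k)=s_j$ for all $j\ge0$.*

*Proof.* Otherwise there is a chain each of whose cubes contains infinitely many solutions. Its limit $z^*$ is a solution. Let the chain settle at $n$. For any solution $z\in Q_n$,

$$\sum_ka_kZ_m(z_k)=\sum_ka_kZ_m(z_k^*)\le\max F\sum_ka_k .$$

Letting $m\to\infty$ in (S.2) gives $z=z^*$, a contradiction. ∎

*Proof of Theorem 3.1.* (a). If the jumps are rational, the sum in (2.1) is eventually periodic.

Conversely, suppose that $E_j(\beta)-\pi_j\to0$, and let $x$ be the vector of jumps. For a limit point $z$ of $2^jx$ in $\mathbb T^N$, the sequence $\sum_ih_i^2F(2^jz_i)$ is a shift of $(\pi_j)$ minus a fixed constant. By Lemma S.3, there are finitely many limit points. They form a set invariant under doubling, so they are rational, with a common denominator $q$. Then $2^jqx\to0$ in $\mathbb T^N$. Doubling multiplies small distances by two, so $2^jqx=0$ in $\mathbb T^N$ for some $j$.

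(b). Choose $j_0\ge J_0$ and a small $\epsilon$ such that (2.1) is exact for $j\ge j_0$, for $\beta$ and for every admissible $\gamma$. At most $2^N$ chains shrink to $2^{j_0}x$. Let all of them settle at $n$. Their c$n$th cubes cover a neighborhood of $2^{j_0}x$. After decreasing $\epsilon$, we may assume that $2^{j_0}y$ lies in one of these cubes.

Put $J_1=j_0+n-1$, and let $h_i'$ be the jump sizes of $\gamma$. Combining the equations for $j_0\le j\le J_1$ with the coefficients $\lambda_{j-j_0}$ gives

$$\sum_{i=1}^Nh_i'^2Z_m(2^{j_0}y_i)=\sum_{i=1}^Nh_i^2Z_m(2^{j_0}x_i)+a_0,$$

where $a_0$ comes from the endpoints and does not depend on $m$. The right side is bounded in $m$, so (S.2) gives $y=x$. ∎

### S.4 Proof of Proposition 2.2

Define two automorphisms of $\mathcal A$ by

$$S=T_1T_0^{-1},\qquad P=(ST_1)^{-1}T_0S .$$

On polynomials, $Sf(t)=f(t+1)$ and $P$ is the identity. Let $\Phi(t)=\int_0^t\varphi$ for $0\le t\le1$, and put $\xi=(ST_1)^{-1}\Phi$.

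**Lemma S.4.** *We have $\mathcal U=\mathcal U_0\oplus\mathbb R\xi$, where $P$ is the identity on $\mathcal U_0$ and $P\xi=\delta\xi$. A definite function is a sum of three terms in the eigenspaces of $P$ for $1,\delta,\delta^2$. The last term is a positive multiple of $\xi^2$.*

*Proof.* Say that $f_1\in\mathcal U$ *continues* $f\in\mathcal U$ if their concatenation on $[0,2]$ is a primitive of a combination of integer translates of $\varphi$. By (W3), two continuations of the same function differ by a multiple of $\Phi$.

By (W1), $T_1f$ continues $T_0f$, so $Sf$ continues $f$. Also, if $f_1$ continues $f$, then $T_0f_1$ continues $T_1f$. Thus $T_0Sf$ and $ST_1f$ both continue $T_1f$. It follows that $P-I$ maps $\mathcal U$ into $\mathbb R\xi$. Since $\det P=\delta\ne1$ on $\mathcal U$, the first statement follows.

For a definite function $\sum f_k^2$, write $f_k=f_k^0+\kappa_k\xi$ with $f_k^0\in\mathcal U_0$, and expand the squares. The $\kappa_k$ are not all zero, because $1\in\mathcal U_0$. ∎

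The next lemma shows that $P$ detects both dyadic points and orientation.

**Lemma S.5.** *Let $q$ be a positive even integer with odd part $p$, and let $qz\in\mathbb Z$. The functions $f_\pm(s)=F(z\pm(s-1)/q)$, $0\le s\le1$, belong to $\mathcal A$.*

*(a). If $z$ is not dyadic, then $Pf_\pm=f_\pm$.*

*(b). If $z$ is dyadic, then $f_\pm$ is a sum of terms in the eigenspaces for $1,\delta^{\pm1},\delta^{\pm2}$. The last term is the square of a nonzero real function. For $f_+$, the image of this term under $ST_1$ is a positive multiple of $\Phi(s/p)^2$.*

*Proof.* For $0\le i<p$, let $V_if(s)=f((s+i)/p)$. For $e,e'\in\{0,1\}$, direct substitution gives

$$T_eV_i=V_{i'}T_{e'}\quad\text{whenever }2i+e=i'+pe'. \tag{S.3}$$

For fixed $e$, the map $i\mapsto i'$ is a permutation. Hence $\sum_iV_i\mathcal F$ is stable when $\mathcal F$ is, and $V_i$ preserves $\mathcal A$. Comparing $e=0$ and $e=1$ in (S.3), we obtain

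$$SV_i=V_{i+1}\quad(i<p-1),\qquad SV_{p-1}=V_0S. \tag{S.4}$$

Let $i<p-1$ and write $2i+1=i'+pe'$. Then $i'<p-1$, and both $T_0SV_i$ and $ST_1V_i$ equal $V_{i'+1}T_{e'}$. For the last index, $T_0SV_{p-1}=V_0T_0S$ and $ST_1V_{p-1}=V_0ST_1$. Therefore

$$PV_i=V_i\quad(i<p-1),\qquad PV_{p-1}=V_{p-1}P,\qquad ST_1V_{p-1}\xi=\Phi(\cdot/p). \tag{S.5}$$

Now $f_+=V_if$, where $f$ is the rescaling of $F$ on a dyadic interval of length $p/q\le1/2$. Here $i=p-1$ exactly when $z$ is dyadic. The statements for $f_+$ follow from (S.5) and Lemma S.4.

For $f_-$, let $\rho f(s)=f(1-s)$. Since $\rho T_0=T_1\rho$, the map $\rho$ preserves $\mathcal A$, and $\rho S\rho=S^{-1}$. Hence

$$\rho P\rho=T_0^{-1}ST_1S^{-1}=SP^{-1}S^{-1}.$$

So the automorphism $\rho S$ carries the eigenspace of $P$ for $\kappa$ to the eigenspace for $1/\kappa$. We have $f_-=\rho V_if$ with $f$ definite, where now $i=0$ exactly when $z$ is dyadic. By (S.4), $f_-=\rho SV_{i-1}f$ if $i>0$, and $f_-=\rho SV_{p-1}S^{-1}f$ if $i=0$. As $S^{-1}f$ is definite, (S.5) and Lemma S.4 finish the proof. ∎

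*Proof of Proposition 2.2.* Fix $l_0$, and put $t_0=-d_{l_0}/w_{l_0}$ and $z_l=w_lt_0+d_l$. Choose a positive even integer $q$ such that each $q_l=q/|w_l|$ is an even integer, and $qt_0$ and all $q_lz_l$ are integers. Substitute $t=t_0+(s-1)/q$ in (2.2). Lemma S.5 applies to every copy of $F$, and the five eigenvalues $\delta^{-2},\dots,\delta^2$ are distinct.

Suppose that $w_{l_0}<0$. Since $z_{l_0}=0$, the $\delta^{-2}$ component of the left side is a nonzero sum of squares. The right side has no such component. Hence all $w_l$ are positive.

The $\delta^2$ component of the left side is nonzero for the same reason. So $a>0$ and $t_0$ is dyadic. Applying $ST_1$ to this component gives

$$\Phi(s/p)^2=\sum_{l:\,z_l\text{ dyadic}}\kappa_l\Phi(s/p_l)^2,\qquad\kappa_l>0, \tag{S.6}$$

where $p$ and $p_l$ are the odd parts of $q$ and $q_l$.

By (W1), $\Phi(s/2)=(c_0/2)\Phi(s)$ on $[0,1]$. Thus $\Phi(s)^2=s^{2\tau}\chi(\log_2s)$ for some $\tau$ and some continuous $\chi\ge0$ of period one.

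The function $\chi$ is not constant. Otherwise $\Phi$ would be a multiple of $s^\tau$, and $T_1^k\Phi$ a multiple of $(s+2^k-1)^\tau$. These functions span a finite-dimensional space only if $\tau$ is a nonnegative integer, since they otherwise have distinct singular points. Then $\xi$ would be a polynomial, contrary to $P\xi=\delta\xi$.

Equation (S.6) now reads

$$\chi(r)=\sum_l\kappa_l'\,\chi\bigl(r+\log_2(p/p_l)\bigr),\qquad\kappa_l'>0 .$$

Integration over a period gives $\sum\kappa_l'=1$. Take $k\ne0$ such that the $k$th Fourier coefficient of $\chi$ is nonzero. Then $\sum\kappa_l'\exp\{2\pi\mathrm ik\log_2(p/p_l)\}=1$, so $k\log_2(p/p_{l_0})$ is an integer. As $p$ and $p_{l_0}$ are odd, they are equal. Hence $w_{l_0}=q/q_{l_0}$ is a power of two, and $d_{l_0}=-w_{l_0}t_0$ is dyadic. ∎

### S.5 Proof of Theorem 3.2

Fix a real number $a_0$ and positive weights $a_i$ and $a_l'$. Define

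$$H(u,v)=a_0+\sum_{i=1}^Na_iF(u_i)-\sum_{l=1}^La_l'F(v_l),$$

and let $\Omega=\{z:H(2^jz)=0\text{ for all }j\ge0\}$. We use the maximum norm, and we write $\varepsilon_n(z)=\max_{j<n}|H(2^jz)|$. "Projection" means projection on the $u$ coordinates.

**Lemma S.6.** *Let $X\subset\Omega\cap[0,1]^{N+L}$ be compact, and suppose that its projection contains a nonempty open set $U_0$. There are a dyadic cube $Q\subset[0,1]^{N+L}$ of side $2^{-n}$, an open cube $U\subset U_0$, and a Lipschitz map $G:U\to\mathbb R^L$ with graph in $X\cap Q$, such that for some $C,\vartheta>0$,*

$$|v-G(u)|\le C\varepsilon_n(u,v)^\vartheta\quad\text{for all }(u,v)\in Q\text{ with }u\in U. \tag{S.7}$$

*Proof.* The chains starting from $[0,1]^{N+L}$ form a compact space in the product topology. For a dyadic cube $Q$ of side $2^{-n}$, let $\Sigma_Q$ be the set of chains that pass through $Q$, settle at $n$, and shrink to a point of $X$. This set is closed, because $\dim\mathcal L_m$ depends only on $Q_m$. The projections of the limits of its chains therefore form a compact set. These countably many compact sets cover $U_0$. By Baire's theorem, one of them contains an open cube $U\subset U_0$. Fix the corresponding $Q$.

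Take a chain in $\Sigma_Q$ with limit $(u,v)$, $u\in U$. Let $m>n$, and let $z'=(u',v')\in Q$ have $u'$ in the projection of $Q_m$. With the coefficients of Lemma S.2,

$$\sum_{j<n}\lambda_jH(2^jz')=a_0+\sum_ia_iZ_m(u_i')-\sum_la_l'Z_m(v_l').$$

Here $Z_m(u_i')\le\max F$, so (S.2) gives

$$|v'-v|\le C2^{-m}\{1+C^m\varepsilon_n(z')\}^{1/2}. \tag{S.8}$$

The constant does not depend on the chain.

First take $u'=u$. Letting $m\to\infty$ shows that $(u,v)$ is the only point of $\Omega\cap Q$ above $u$, and we set $G(u)=v$. For small positive $\varepsilon_n(z')$, choose the largest $m$ with $C^m\varepsilon_n(z')\le1$. This gives (S.7), which is trivial when $\varepsilon_n(z')$ is bounded away from zero.

Finally, let $u,\tilde u\in U$ with $|u-\tilde u|<2^{-m}$ and $m>n$. Choose a chain in $\Sigma_Q$ above each. The projections of their $m$th cubes have a common point $u'$ whose coordinates lie between those of $u$ and $\tilde u$. So $u'\in U$. Apply (S.8) to both chains with $z'=(u',G(u'))$. We get $|G(u)-G(\tilde u)|\le2C2^{-m}$, so $G$ is Lipschitz. ∎

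*Proof of Theorem 3.2.* Put $a_i=h_i^2$. Let $y_l$ and $a_l'$ be the locations and squared sizes of the jumps of $\gamma$. To ensure $L\ge1$, append a coordinate $y_L=0$ of weight one. For a suitable $a_0$ and a possibly smaller $\eta>0$, Proposition 2.1 gives

$$H(2^jx,2^jy)=O(2^{-\eta j}). \tag{S.9}$$

Let $X\subset\mathbb T^{N+L}$ be the set of limit points of $2^j(x,y)$. It is compact, invariant under doubling, and contained in $\Omega$. Since $x$ is normal, $X$ projects onto $\mathbb T^N$. By Lemma S.3, the fibers of this projection are finite.

*Step 1. $X$ contains a rational affine subspace.* Apply Lemma S.6 to the lift of $X$ to $[0,1]^{N+L}$. By Rademacher's theorem, $G$ has a derivative $B$ at some point $u$. For fixed $t\in\mathbb R^N$ and large $k$, the point

$$2^k\bigl(u+2^{-k}t,\,G(u+2^{-k}t)\bigr)=2^k(u,G(u))+(t,Bt)+o(1)$$

lies in $X$ modulo one. Pass to a subsequence along which $2^k(u,G(u))$ converges in the torus. We find $d\in\mathbb T^L$ such that

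$$(t,Bt+d)\in X\quad\text{for all }t\in\mathbb R^N. \tag{S.10}$$

The closure of $\{(t,Bt)\}$ is a subtorus. Since the fibers of $X$ are finite, it has dimension $N$, so $B$ is rational.

The set of $d$ satisfying (S.10) lies in the fiber above zero, so it is finite. It is also invariant under doubling. We may therefore take $d$ periodic under doubling, and hence rational. Let $\mathcal O$ be its orbit.

*Step 2. The form of $B$ and $d$.* We have $H(t,Bt+d)=0$ for all $t$. Group the nonconstant terms according to the line spanned by the coordinate vector $e_i$ or by the row $B_l$. The Fourier frequencies of a group lie on its line, so each group is constant.

By Proposition 2.2, every nonzero row has the form $B_l=2^{k_l}e_i$, and the corresponding $d_l$ is dyadic. Since $d_l$ is also periodic, it is zero in $\mathbb T$.

The identity for the $i$th axis now says that a finite sum $\sum_kA_kF(2^kt)$ is constant. Here $A_k$ is the total weight of the rows $2^ke_i$, minus $a_i$ when $k=0$. Let $n_0$ be the smallest positive frequency of $F$. If $k$ were the smallest index with $A_k\ne0$, the frequency $2^kn_0$ could not cancel. So all $A_k$ vanish.

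Thus $\{1,\dots,L\}$ splits into sets $\mathcal I_0,\dots,\mathcal I_N$, where $B_l=0$ for $l\in\mathcal I_0$, and for $i\ge1$,

$$B_l=e_i\ \text{ and }\ d_l=0\quad(l\in\mathcal I_i),\qquad\sum_{l\in\mathcal I_i}a_l'=a_i. \tag{S.11}$$

*Step 3. A local estimate.* Consider the finitely many lifts $\tilde d\in[0,1]^L$ of points of $\mathcal O$ that have $\tilde d_l=0$ for $l\notin\mathcal I_0$. Apply Lemma S.6 in turn to each set $\{(u,Bu+\tilde d):u\in[0,1]^N\}$, shrinking $U$ each time. In each application, $G(u)=Bu+\tilde d$. Choose $u^*$ with irrational coordinates in the final $U$.

Every coordinate of $(u^*,Bu^*+\tilde d)$ is nondyadic or equals $0$ or $1$. So the cube supplied by the lemma is a neighborhood of this point relative to $[0,1]^{N+L}$. Together, these cubes cover torus neighborhoods of the points $(u^*,Bu^*+d')$, $d'\in\mathcal O$. Hence there are $r,\vartheta>0$ and $n$ such that, in the torus,

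$$\operatorname{dist}(v-Bu,\mathcal O)\le C\varepsilon_n(u,v)^\vartheta \tag{S.12}$$

whenever $|u-u^*|<r$ and $\operatorname{dist}(v-Bu,\mathcal O)<r$.

*Step 4. Return to the orbit.* Put $\Delta_j=\operatorname{dist}(2^j(y-Bx),\mathcal O)$. Then $\Delta_{j+1}\le2\Delta_j$, with equality when $\Delta_j$ is small enough.

Let $j_1<j_2<\cdots$ be the times at which $|2^jx-u^*|<r$ in the torus. By normality they have a positive limiting density, so $j_{k+1}/j_k\to1$. Since $(u^*,Bu^*+d)\in X$, we have $\Delta_{j_k}<r$ for arbitrarily large $k$. For such $k$, (S.9) and (S.12) give

$$\Delta_j\le C\,2^{\,j_{k+1}-j_k-\vartheta\eta j_k}\qquad(j_k\le j\le j_{k+1}).$$

The right side tends to zero as $k\to\infty$. By induction, the bound therefore holds for all large $k$. Thus $\Delta_j\to0$, which forces $\Delta_j=0$ for large $j$.

So $y_l$ is rational for $l\in\mathcal I_0$, and $y_l-x_i$ is dyadic for $l\in\mathcal I_i$. By normality, the $x_i$ are irrational and no two differ by a dyadic number. The theorem follows from (S.11). ∎

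### S.6 Proof of Theorem 4.1

The following lemma will detect a dyadic translation at the last level on which it acts.

**Lemma S.7.** *$F_0-F_1\notin\mathcal U$.*

*Proof.* Suppose that $F_0-F_1=2f$ with $f\in\mathcal U$. The symmetric kernel

$$\Lambda(s,t)=\sum_k(-1)^k\Psi_k(s)\Psi_k(t)-f(s)-f(t)$$

vanishes on the diagonal. Write $\Lambda(s,t)=\sum_r\pm f_r(s)f_r(t)$ with linearly independent $f_r\in\mathcal U$. Then $\sum\pm f_r^2=0$.

We first show that the $f_r$ are polynomials. Decompose $f_r=f_r^0+\kappa_r\xi$ as in Lemma S.4. The components for $\delta^2$ and $\delta$ give $\sum\pm\kappa_r^2=0$ and $\xi\sum\pm\kappa_rf_r^0=0$. Since $\xi\ne0$ almost everywhere, $\sum\pm\kappa_rf_r=0$. So all $\kappa_r$ vanish, that is, $Pf_r=f_r$.

The same argument applies to the functions $Wf_r$ for every product $W$ of $T_0^{\pm1},T_1^{\pm1}$. These functions and $\Pi$ therefore span a stable space $\mathcal N\subset\mathcal U$ on which $P=I$. On $\mathcal N$, we have $T_0S=ST_1=S^2T_0$. So $S$ is similar to $S^2$ there, and its eigenvalues on $\mathcal N$ have modulus one.

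On $\mathcal V$, the map $S$ sends $(\zeta_{1-D},\dots,\zeta_0)$ to $(\zeta_{2-D},\dots,\zeta_1)$, where $\zeta_n=\sum_kc_{n-2k}\alpha_k$ for suitable $\alpha_k$. Orthogonality of $\psi$ to the integer translates of $\varphi$ gives $\sum_{n=0}^Dg_n\zeta_{n+1-D}=0$, since $1-D$ is even. Hence $S$ acts on $\mathcal V$ as the companion matrix of $g$.

Differentiation commutes with $S$, so the characteristic polynomial of $S$ on $\mathcal U$ is proportional to $(z-1)g(z)$. It has $M+1$ zeros on the unit circle. Thus $\mathcal N=\Pi$, as claimed.

It follows that $\partial_s\partial_t\Lambda$ is a polynomial of degree less than $M$ in each variable. Put $\nu_m=\sum_k(-1)^kg_kg_{k+m}$. By (S.1), the coefficient of $\varphi(s-n)\varphi(t-n')$ in $4\,\partial_s\partial_t\Lambda$ is $(-1)^n\nu_{n'-n}$. By (W2) and (W3), $\nu_m$ is a polynomial of degree less than $M$ on each set of $D$ consecutive integers in $[1-D,D-1]$. Neighboring sets share $D-1\ge M$ points, so $\nu_m=q(m)$ on this range for a single polynomial $q$.

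Now $\nu_{-m}=(-1)^m\nu_m$. The $2M-1$ even integers in the range show that $q$ is even. Then $q$ vanishes at the $2M-2$ odd ones, so $q=0$. Therefore

$$g(z)g(-1/z)=\sum_m\nu_mz^m=g_0g_D(z^D-z^{-D}).$$

The right side has a simple zero at $z=1$. The left side has a zero of order at least $M\ge2$, a contradiction. ∎

*Proof of Theorem 4.1(a).* Let $\sigma_x(s)=\tfrac12\operatorname{sgn}(s-x)1_{[0,1]}(s)$, and write

$$\beta=\mu1_{[0,1]}+\sum_{i=1}^Nh_i\sigma_{x_i}.$$

The vector $(\mu,h)$ is an invertible linear function of the values of $\beta$. Also $h_0^2+h_{N+1}^2=2\mu^2+\frac12(\sum_{i=1}^Nh_i)^2$. Let $\ell_j(x)$ be the value at $(1_{[0,1]},\sigma_x)$ of the symmetric bilinear form associated with $E_j$.

We claim that almost every $x\in(0,1)$ has two properties.

(i). $\ell_0(x)\ne0$.

(ii). For each dyadic $d\ne0$ with $x+d\in(0,1)$, there is $j$ with $E_j(\sigma_{x+d})\ne E_j(\sigma_x)$.

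For (i), $\ell_0(x)$ is a constant plus $\sum_{k=0}^{D-1}\{\Psi(k)-\Psi(k+1)\}\Psi(x+k)$. The coefficients are not all zero, because $F(0)>0$. Parts (a) and (c) of Lemma S.1 give (i) on each half of $[0,1]$.

For (ii), choose $j\ge0$ with $2^jd\in\frac12+\mathbb Z$. The function $E_j(\sigma_x)$ equals $F(2^jx)$ plus a combination of $1$ and the $\Psi(2^jx-k)$. On each relevant dyadic interval of length $2^{-j-1}$, the rescaling of $E_j(\sigma_{x+d})-E_j(\sigma_x)$ is therefore $\pm(F_0-F_1)$ plus an element of $\mathcal U$. By Lemmas S.7 and S.1(a), it is nonzero almost everywhere. There are countably many $d$, so the claim holds.

Fix a normal vector $x$ whose coordinates satisfy (i) and (ii). Let $\gamma$ have at most $N$ jumps and the same measures as $\beta$. By Theorem 3.2,

$$\gamma=\mu'1_{[0,1]}+\sum_{i=1}^N\epsilon_ih_i\sigma_{y_i},\qquad y_i=x_i+d_i,$$

with dyadic $d_i$ and signs $\epsilon_i$. Replacing $\gamma$ by $-\gamma$, we may assume that $\epsilon_1=1$. Proposition 2.1 gives

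$$\mu'^2=\mu^2+q(h),\qquad4q(h)=\Bigl(\sum_ih_i\Bigr)^2-\Bigl(\sum_i\epsilon_ih_i\Bigr)^2 .$$

The equation $E_j(\beta)=E_j(\gamma)$ becomes $A_j=2\mu'B_j$, where

$$A_j=2\mu\sum_ih_i\ell_j(x_i)+E_j\Bigl(\sum_ih_i\sigma_{x_i}\Bigr)-E_j\Bigl(\sum_i\epsilon_ih_i\sigma_{y_i}\Bigr)-q(h)E_j(1_{[0,1]}),$$

$$B_j=\sum_i\epsilon_ih_i\ell_j(y_i).$$

So for every $j$, the point $(\mu,h)$ is a zero of the polynomial

$$A_j^2-4\{\mu^2+q(h)\}B_j^2 . \tag{S.13}$$

There are countably many choices of $(d,\epsilon)$. They fall into three cases.

- Some $d_i$ is nonzero. At $\mu=0$ and $h=e_i$, the polynomial (S.13) equals $\{E_j(\sigma_{x_i})-E_j(\sigma_{y_i})\}^2$. By (ii), this is nonzero for some $j$.
- We have $d=0$ and some $\epsilon_i=-1$. For $j=0$, the coefficient of $\mu^2h_1h_i$ in (S.13) is $16\ell_0(x_1)\ell_0(x_i)\ne0$.
- We have $d=0$ and all $\epsilon_i=1$. Then $\mu'=\pm\mu$. Either $\gamma=\beta$, or $\mu\sum_ih_i\ell_0(x_i)=0$.

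Thus $\gamma=\beta$ unless $(\mu,h)$ lies in a countable union of zero sets of nonzero polynomials. This union is null, and Fubini's theorem proves (a). ∎

*Proof of Theorem 4.1(b).* Let $\beta$ satisfy (a), with $x$ normal and $\mu\ne0$. Each $E_j$ is a $C^1$ function of $(x,\mu,h)$.

Suppose that a tangent vector $(\dot x,\dot\mu,\dot h)$ annihilates every $dE_j$. Differentiating the exact form of (2.1) and dividing by $2^j$ gives $\sum_ih_i^2\dot x_iF'(2^jx_i)\to0$. The orbit of $x$ is dense and $F'$ is not constant, so $\dot x=0$. Then $\sum_{i=1}^Nh_i\dot h_iF(2^jx_i)$ is eventually constant, so $\dot h=0$. Finally $F(0)\mu\dot\mu=0$, so $\dot\mu=0$.

Hence $(E_0,\dots,E_{J_*})$ has an injective differential at $\beta$ for some $J_*$. The inequality in (b) therefore holds, for every $J\ge J_*$, on a neighborhood $\mathcal W$ of $\{\beta,-\beta\}$ in $\mathcal S_N$.

It remains to find $J$ and $\epsilon$ that force $\gamma\in\mathcal W$. If there were none, there would be step functions $\gamma_n\notin\mathcal W$ with at most $N$ jumps and

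$$\max_{j\le n}|E_j(\gamma_n)-E_j(\beta)|\le1/n .$$

Let $p_n+f_n$ be the wavelet expansion of $\gamma_n$ through level $n$, where $p_n$ is the part in the span of $\varphi(\cdot-k)$, $1-D\le k\le0$. At level $j$, the coefficients of $f_n$ have a fixed finite index set and squared norm at most $C2^{-j}$. So the sequence $f_n$ is relatively compact in $L_2(\mathbb R)$.

We have $p_n+f_n=\gamma_n$ at distance more than $D2^{-n}$ from $0$, $1$ and the jumps of $\gamma_n$. For large $n$, it follows that $p_n=-f_n$ on $[-1,-\frac12]\cup[\frac32,2]$. Each translate of $\varphi$ in $p_n$ has one of these two intervals in its support. By (W3), the coefficients of $p_n$ are bounded.

Along a subsequence, the jump locations of $\gamma_n$ converge, and $p_n+f_n$ converges in $L_2$. The limit vanishes outside $[0,1]$ and is constant between the limiting locations. It has the same measures as $\beta$, so it equals $\pm\beta$ by (a). Since $\beta$ has $N$ jumps, the limiting locations are exactly $x_1,\dots,x_N$. The values of $\gamma_n$ then converge as well. Thus $\gamma_n\in\mathcal W$ for large $n$ in the subsequence, a contradiction. ∎

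### S.7 Proof of Theorem 4.2

Put $k=\lceil\log_2(N+2)\rceil$ and $j_0=k+\lceil\log_2(2D)\rceil$. We may assume that $J\ge j_0$. Consider the open set of functions in $\mathcal S_N$ with

$$x_i=i2^{-k}+\tau_i,\qquad0<\tau_i<2^{-J-1}.$$

All gaps between $x_0,\dots,x_{N+1}$ are at least $2^{-k-1}$. With $\tau_0=\tau_{N+1}=0$, Proposition 2.1 gives

$$E_j(\beta)=\sum_{i=0}^{N+1}h_i^2F(2^j\tau_i),\qquad j_0\le j\le J .$$

After rescaling, the functions $F(2^j\cdot)$ on $[0,2^{-J-1}]$, $j\le J$, all lie in $\mathcal U^2$. This space has dimension at most $M(2M+1)$. So $E_{j_0},\dots,E_J$ span a space of at most that dimension on our open set.

Hence the $C^1$ map $(E_0,\dots,E_J)$ has rank at most $j_0+M(2M+1)=R_N$ there. The subset on which its rank is largest is open and nonempty. On this subset, the constant rank theorem shows that the level sets are $C^1$ manifolds of dimension at least $2N+1-R_N$. ∎
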